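# Asymptotically Tight Approximate Nash Equilibria for Weighted Shapley Network Design Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted Shapley network design games on directed networks, with minimum weight $1$, maximum weight $w_{max}$ and total weight $W$. For affine edge costs, Gan, Meng, Ren and Shi proved that an $\alpha$-approximate pure Nash equilibrium exists with $\alpha=O(\log W)$. The best known guarantee is $O(\log w_{max})$. Even for constant costs, it has been separated from the lower bound $\Omega(\log w_{max}/\log\log w_{max})$ since the work of Chen and Roughgarden. We close this gap and determine the leading constant. Let $\beta$ be the least real number $\beta\ge2$ with $(\mathrm e\beta)^\beta\ge w_{max}$, so that $\beta=(1+o(1))\ln w_{max}/\ln\ln w_{max}$. We prove that a $(\beta+3)$-approximate pure Nash equilibrium exists whenever the edge costs are nondecreasing with nonincreasing cost per unit of weight, which includes affine costs. We also construct games with constant costs in which no factor below $\beta-O(\log\beta)$ is attainable. Finally, for affine costs with independent $\phi$-smooth coefficients, improvement dynamics reach a $(1+\epsilon)(\beta+3)$-approximate equilibrium in an expected number of iterations polynomial in $1/\epsilon$, $\phi$, $\log W$ and the numbers of players and edges.

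## 1 Introduction

Large networks are shared by independent users, each of whom cares about his own bill. The *Shapley network design game* of Anshelevich et al. [1] is a basic model of this situation. Every player selects a path between his terminals, and the cost of an edge is split among its users. With equal weights this is a congestion game, so it has a *pure Nash equilibrium* (PNE) by Rosenthal's theorem [11].

When costs are split in proportion to unequal weights, a PNE may fail to exist [3]. One then asks for an *$\alpha$-approximate pure Nash equilibrium* ($\alpha$-APNE), in which no player can divide his cost by more than $\alpha$. For constant edge costs, Chen and Roughgarden [3] proved that $\alpha=O(\log w_{max})$ is always attainable and that $\alpha=o(\log w_{max}/\log\log w_{max})$ is not. To our knowledge, the gap between these bounds has remained open since they first appeared in 2006.

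Gan, Meng, Ren and Shi [5] considered affine costs $c_e(x)=a_ex+b_e$. Their main theorem gives an $\alpha$-APNE with $\alpha=2\log_2(1+W+w_{max})$. They also studied improvement dynamics when the coefficients are random with density at most $\phi$. For $n$ players and $m$ edges, their bound on the expected number of iterations is $O(\epsilon^{-1}W^3\phi n^2m\ln(W\phi nm))$.

In this paper we determine the best possible factor up to an additive $O(\log\log w_{max})$, and we make the number of iterations polylogarithmic in $W$.

### 1.1 Related Works

The closest upper bound is due to Giannakopoulos and Poças [7], who improved the constants of [3] with a general potential based on integrals. Their framework allows nonnegative combinations of cost functions, so it also yields $O(\log w_{max})$ for affine edge costs. We borrow from it the integral form of the potential, the modification of the cost function below the minimum weight, and the comparison of marginal potential with cost share on each edge. Potentials in which every player has his own multiplier go back to the weighted potentials of Monderer and Shapley [10].

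The closest lower bound is that of [3]. The idea of chaining stages in which lighter players follow heavier ones comes from that work. The use of harmonic costs to make a group leave an edge one player at a time comes from the price of stability example in [1].

Approximate equilibria of weighted games in which the cost per unit of weight *increases* are studied in [2,4,8]. Kollias and Roughgarden [9] restore exact equilibria by changing the sharing rule. Siialov, Suzdaltsev and Zhukov [12] obtain factors tending to $1$ in certain games with many players, bounded weights and a fixed set of resources.

On the computational side, finding a PNE is PLS-complete already for equal weights [13]. The smoothed analysis of approximate dynamics, which [5] and our Section 5 follow, is due to Giannakopoulos [6] in the unweighted case.

### 1.2 Our contributions

Write $\mathrm e$ for Euler's number, and put

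$$\beta(w)=\min\{\beta\ge2:(\mathrm e\beta)^\beta\ge w\}.$$

For large $w$ we have $\ln w=\beta(\ln\beta+1)$, and hence

$$\beta(w)=\frac{\ln w}{\ln\ln w-\ln\ln\ln w+1+o(1)}.$$

Our results are as follows.

1. If every $c_e(x)$ is nondecreasing and every $c_e(x)/x$ is nonincreasing, then a $(\beta(w_{max})+3)$-APNE exists (Theorem 1).
2. In directed networks, the worst-case factor is at least $\beta(w_{max})-O(\log\log w_{max})$, both for constant and for affine costs. As a function of $W$, it is $(1+o(1))\ln W/\ln\ln W$ (Theorem 2 and Corollary 1).
3. For affine costs with independent $\phi$-smooth coefficients, the dynamics reach a $(1+\epsilon)(\beta(w_{max})+3)$-APNE in $O(\epsilon^{-1}\phi nm^2\ln^3W\ln(\phi W))$ expected iterations (Theorem 3). Compared with the bound stated in [5], the dependence on $W$ falls from cubic to polylogarithmic, while one factor $n$ becomes a factor $m$.

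The potentials in [3,5,7] treat the cost shares of all players alike, and this forces a logarithmic loss. Indeed, suppose that each arrival on an edge of cost $1$ raises the potential by between $1$ and $\alpha$ times the newcomer's share. If a player of integer weight $w$ arrives before $w$ unit players, the total rise is at most $2\alpha$. If he arrives after them, it is at least $\ln w$. We avoid this obstacle by giving heavier players multipliers that grow slowly, roughly like $w^{1/\beta}$.

Section 2 describes the model. Sections 3 and 4 prove the upper and lower bounds, Section 5 analyzes the dynamics, and Section 6 concludes. The appendix contains two elementary estimates.

## 2 Model and Preliminaries

A *weighted Shapley network design game* $\Gamma=(\mathcal G,\mathcal N,\mathcal P,\mathcal C,\mathcal W)$ has the following components.

- **P1:** $\mathcal G=(V,E)$ is a directed graph with $m$ edges.
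- **P2:** $\mathcal N$ is a set of $n\ge2$ players. Player $i$ has a source $s_i$ and a sink $t_i$.
- **P3:** $\mathcal P=(\mathcal P_i)_{i\in\mathcal N}$, where $\mathcal P_i\neq\emptyset$ is the set of simple $s_i$–$t_i$ paths.
- **P4:** $\mathcal C=(c_e)_{e\in E}$ lists the cost functions $c_e:[1,\infty)\to[0,\infty)$.
- **P5:** $\mathcal W=(w_i)_{i\in\mathcal N}$ lists the weights, scaled so that $\min_iw_i=1$. We put $w_{max}=\max_iw_i$ and $W=\sum_iw_i$.

In a profile $P=(P_i)_{i\in\mathcal N}$, the *load* $w_e$ of an edge $e$ is the total weight of its users. Player $i$ pays

$$c_i(P)=\sum_{e\in P_i}\frac{w_i}{w_e}\,c_e(w_e).$$

**Definition 1 ($\alpha$-APNE).** A profile $P$ is an $\alpha$-APNE if $c_i(P)\le\alpha\, c_i(P_i',P_{-i})$ for every player $i$ and every $P_i'\in\mathcal P_i$.

**Definition 2 (economies of scale).** A cost function $c$ has economies of scale if $c(x)$ is nondecreasing and $c(x)/x$ is nonincreasing.

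Examples are the functions $ax+b$ with $a,b\ge0$ and, more generally, all nonnegative nondecreasing concave functions on $[0,\infty)$.

**Definition 3 (weighted $\alpha$-approximate potential).** A real function $\Phi$ on profiles is a weighted $\alpha$-approximate potential with multipliers $\mu_i>0$ if

$$\Phi(P')-\Phi(P)\le\mu_i\big(\alpha\, c_i(P')-c_i(P)\big)\tag{1}$$

whenever $P'=(P_i',P_{-i})$.

At a minimizer of $\Phi$ the left side of (1) is nonnegative. Every minimizer is therefore an $\alpha$-APNE.

## 3 Existence of $\alpha$-APNE

**Theorem 1.** *Let all cost functions of $\Gamma$ have economies of scale, and let $\beta=\beta(w_{max})$. Then $\Gamma$ has a weighted $(\beta+3)$-approximate potential with multipliers in $[1,\beta]$. In particular, $\Gamma$ has a $(\beta+3)$-APNE.*

For $t,x\ge0$ and $w>0$, define

$$\lambda(t)=\min\Big\{\beta,\max\Big\{1,\frac{t^{1/\beta}}{\mathrm e}\Big\}\Big\},\qquad \psi(x)=\int_0^x\frac{\lambda(t)}{\max\{1,t\}}\,dt,\qquad \mu(w)=\frac1w\int_0^w\lambda(t)\,dt .$$

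The function $\lambda$ is nondecreasing, takes values in $[1,\beta]$, and satisfies

$$\lambda(\kappa t)\le\kappa^{1/\beta}\lambda(t)\qquad(\kappa\ge1).\tag{2}$$

Since $\lambda=1$ on $[0,1]$, it follows that $\psi'$ is nonincreasing. Also $1\le\mu(w)\le\beta$. By (2) we have $\lambda(t)\ge(t/w)^{1/\beta}\lambda(w)$ for $t\le w$, and integrating gives

$$\lambda(w)\le(1+1/\beta)\,\mu(w)\le\tfrac32\mu(w).\tag{3}$$

Finally,

$$\psi(t)\le1+\beta\lambda(t)\qquad\text{for }0\le t\le(\mathrm e\beta)^\beta.\tag{4}$$

For $t\le\mathrm e^\beta$ this holds because $\lambda(t)=1$ and $\psi(\mathrm e^\beta)=1+\beta$. On the rest of the range, $\lambda(t)=t^{1/\beta}/\mathrm e$ and $\psi'=\beta\lambda'$, so (4) holds with equality.

**Lemma 1.** *Let $1\le w\le(\mathrm e\beta)^\beta$, $y\ge0$ and $x=y+w$. Then*

$$\psi(x)-\psi(y)\le(\beta+3)\,\mu(w)\,\frac wx.$$

*Proof.* Put $S=\frac xw(\psi(x)-\psi(y))$. For $t\in[y,x]$,

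$$x\psi'(t)=t\psi'(t)+(x-t)\psi'(t)\le\lambda(x)+(x-t)\psi'(t).$$

Integrating over $[y,x]$ and dividing by $w$, we get

$$S\le\lambda(x)+\frac1w\int_0^w(w-z)\,\psi'(y+z)\,dz.\tag{5}$$

Suppose first that $y\ge\beta w/6$. Then $\psi'(y+z)\le\beta/y\le6/w$, so the second term of (5) is at most $3$. Hence $S\le\beta+3\le(\beta+3)\mu(w)$.

Now suppose that $y<\beta w/6$. By (2) and (3),

$$\lambda(x)\le(1+\beta/6)^{1/\beta}\lambda(w)\le\tfrac32\,\mathrm e^{1/6}\mu(w)\le2\mu(w).$$

As $\psi'$ is nonincreasing, the second term of (5) is at most

$$\frac1w\int_0^w(w-z)\psi'(z)\,dz=\frac1w\int_0^w\psi(z)\,dz\le1+\beta\mu(w)\le(\beta+1)\mu(w).$$

Here we integrated by parts and then used (4). Adding the two estimates proves the lemma. ∎

*Proof of Theorem 1.* Extend each cost function to $[0,1]$ by $c_e(t)=t\,c_e(1)$, and define

$$\Psi_e(x)=\int_0^x\lambda(t)\frac{c_e(t)}{t}\,dt,\qquad \Phi(P)=\sum_{e\in E}\Psi_e(w_e),\qquad \mu_i=\mu(w_i).$$

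Fix a player $i$ and $y\ge0$, and put $x=y+w_i\ge1$. For $0<t\le x$, economies of scale give

$$\frac{c_e(x)}x\le\frac{c_e(t)}t\le\frac{c_e(x)}{\max\{1,t\}}.$$

Multiply by $\lambda(t)$ and integrate over $[y,x]$. On the left we use $\int_y^x\lambda\ge\int_0^{w_i}\lambda=w_i\mu_i$, and on the right we use Lemma 1. This yields

$$\mu_i\,\frac{w_i}{x}\,c_e(x)\le\Psi_e(x)-\Psi_e(y)\le(\beta+3)\,\mu_i\,\frac{w_i}x\,c_e(x).\tag{6}$$

Now fix $P_{-i}$. Let $y_e$ be the load that the other players put on $e$, and let $\Phi_0=\sum_e\Psi_e(y_e)$. Summing (6) over the edges of any path $Q\in\mathcal P_i$ gives

$$\mu_i\,c_i(Q,P_{-i})\le\Phi(Q,P_{-i})-\Phi_0\le(\beta+3)\,\mu_i\,c_i(Q,P_{-i}).$$

The upper bound for $Q=P_i'$ and the lower bound for $Q=P_i$ together give (1) with $\alpha=\beta+3$. ∎

The proof does not use the graph structure. It applies to undirected networks and to arbitrary families of edge sets as strategies.

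## 4 Nonexistence of $\alpha$-APNE

**Theorem 2.** *There is a constant $C>0$ such that, for every sufficiently large integer $k$, some game on a directed acyclic network with constant edge costs satisfies*

$$\ln w_{max}\le k\ln k+k+C\ln^2k,\qquad \ln W\le k\ln k+Ck,$$

*and has no $\alpha$-APNE for any $\alpha<k$. For each fixed $\alpha<k$, the costs can instead be chosen affine with all $a_e,b_e>0$.*

The game has two symmetric sides and one player, the leader, who chooses between them. His choice is copied through a sequence of stages, each with slightly larger costs than the one before. The last stage makes the leader want to change sides.

### 4.1 The construction

**Tracks.** We describe the game by *tracks*, which are disjoint copies of real intervals. Each player is given either one subinterval, or two subintervals on different tracks.

To obtain a network, subdivide every track at the endpoints of all these subintervals. Orient it from left to right, and let each resulting edge cost its length. Give each player a private source and a private sink. Add edges of cost $0$ from his source to the left end of each of his intervals, and from each right end to his sink.

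Sources have no incoming edges and sinks have no outgoing edges, so a path cannot pass from one track to another. The paths of a player therefore correspond exactly to his intervals. A player of weight $v$ on an interval $I$ pays $\int_I v/\mathrm{load}(z)\,dz$, which is at most the length of $I$. We take all intervals to be half-open.

**Parameters.** Put

$$M=\lceil\mathrm e^{k+2}\rceil,\qquad U=k^3M,\qquad q=\frac k{k-1},\qquad g=\lceil4k\ln k\rceil,\qquad R=6k^2,$$

$$\gamma=k^{-2}\mathrm e^{-g/k^2},\qquad\rho=1+\gamma,\qquad N=\Big\lceil\frac{\ln(k+1)}{\ln\rho}\Big\rceil,\qquad\ell=\rho^N,\qquad\theta=\frac\ell k.$$

The weights other than $1$ are $v_j=k^4Uq^{N-j}$ for $1\le j\le N$, and $\omega=\lceil k^4v_1\rceil$. We also need the sums

$$A=\sum_{h=2}^M\frac1h,\qquad B=\sum_{u=1}^U\frac1u,\qquad D=\sum_{p=\omega+1}^{U\omega}\frac1p.$$

Lemma 2 in the appendix verifies that, for large $k$,

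$$k+1\le A\le k+3,\qquad B/2\le D\le B,\tag{7}$$

$$q^g\ge k^4,\qquad\gamma\rho^g\le k^{-2},\qquad\gamma\ge2k^{-3},\qquad\theta^R\ge6k,\tag{8}$$

$$U+\sum_{i=j}^Nv_i\le kv_j\qquad(1\le j\le N),\tag{9}$$

$$\ln\omega=k\ln k+k+O(\ln^2k).\tag{10}$$

**Stages.** For each stage $r\in\{1,\dots,R\}$ and side $\sigma\in\{0,1\}$, take a *main track* $T_r^\sigma$ of length $\theta^{r-1}\ell$ and a *gate* $F_r^\sigma$ of length $\theta^r$. All of these are separate tracks, except that $F_R^{1-\sigma}$ is glued in front of $T_1^\sigma$ for each $\sigma$.

In stage $r$ we measure lengths and costs in units of $\theta^{r-1}$. In these units $T_r^\sigma=[0,\ell)$, the gate $F_r^\sigma$ has length $\theta$, and the preceding gate $F_{r-1}^\sigma$ has length $1$. Fix three partitions into intervals:

- the part $[0,1)$ of a main track, into intervals $I_h$ of length $1/(hA)$, for $2\le h\le M$;
- the whole main track, into intervals $J_p$ of length $\ell/(pD)$, for $\omega<p\le U\omega$;
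- the gate, into intervals $K_u$ of length $\theta/(uB)$, for $1\le u\le U$.

**Players.** Put $z_j=\rho^{\max\{j-g,0\}}$. For every $r$, every $\sigma$ and all indices in the ranges above, we create the following players. Each has a *home* interval and an *away* interval.

| Player | Weight | Home | Away |
|---|---|---|---|
| heavy $(r,\sigma,h)$, only for $r\ge2$ | $\omega$ | $I_h\subset T_r^\sigma$ | all of $F_{r-1}^{1-\sigma}$ |
| middle $(r,\sigma,j)$ | $v_j$ | $[\rho^{j-1},\rho^j)\subset T_r^\sigma$ | $[0,z_j)\subset T_r^{1-\sigma}$ |
| light $(r,\sigma,u,p)$ | $1$ | $K_u\subset F_r^\sigma$ | $J_p\subset T_r^{1-\sigma}$ |

Each gate also has an *anchor* of weight $\omega$, whose only interval is that whole gate. The *leader* has weight $\omega$ and two options. His option $\sigma$ consists of $F_R^{1-\sigma}$ followed by $[0,1)\subset T_1^\sigma$.

The two intervals of any player lie on different tracks, as required. Each point of a main track lies in the away intervals of exactly $U$ light players.

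### 4.2 Proof of Theorem 2

We have $w_{max}=\omega$. By (9), the middle players with given $r$ and $\sigma$ have total weight at most $kv_1\le\omega$. Hence

$$W\le\omega+2R\,(M+1+U^2)\,\omega=\omega\,\mathrm e^{O(k)},$$

and (10) gives both size bounds.

Suppose that $P$ is an $\alpha$-APNE with $\alpha<k$. All costs are positive, so no player pays $k$ or more times what he would pay on his other interval. Every contradiction below is a violation of this fact.

By symmetry, assume that the leader takes option $0$. Call stage $r$ *aligned* if every point of $[0,1)\subset T_r^0$ is used by a player of weight $\omega$, and no player of weight $\omega$ uses $T_r^1$. Stage $1$ is aligned. In the next four claims we assume that stage $r$ is aligned.

**Claim 1.** *All middle players of stage $r$ are on $T_r^0$. Consequently, every point of $T_r^0$ has load at least $v_N$, and only light players use $T_r^1$.*

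We use induction on $j$, assuming that all middle players of stage $r$ with smaller index are on $T_r^0$.

Suppose that the middle player $(r,0,j)$ is away, on $[0,z_j)\subset T_r^1$. Home intervals of middle players with index at least $j$ miss this interval, because $z_j\le\rho^{j-1}$. Each of its points is thus used only by middle players $(r,0,i)$ with $i\ge j$ and by at most $U$ light players. By (9) the load is at most $kv_j$, so he pays at least $z_j/k$. At home, by (8), he would pay at most

$$\gamma\rho^{j-1}\le\gamma\rho^gz_j\le z_j/k^2,$$

a contradiction.

Suppose that the middle player $(r,1,j)$ is at home. The other users of a point of this interval are middle players $(r,0,i)$ with $i\ge j+g$ and at most $U$ light players. Their total weight is at most $kv_{j+g}\le v_j$ if $j+g\le N$, and at most $U\le v_j$ otherwise. So he pays at least

$$\gamma\rho^{j-1}/2\ge z_j/k^3.$$

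Every point of his away interval $[0,z_j)\subset T_r^0$ is used by a player of weight $\omega$, or by a middle player $(r,0,i)$ with $i\le j-g$. In both cases that user has weight at least $k^4v_j$. He would therefore pay at most $z_j/k^4$ there, a contradiction. This completes the induction.

The home intervals of the middle players $(r,0,j)$ cover $[1,\ell)$, which together with alignment gives the stated consequences.

**Claim 2.** *Every point of $F_r^0$ has load at least $U\omega$.*

Suppose that some light player $(r,0,u,p)$ is away. Choose one with the smallest $p$ and, subject to that, the largest $u$. By Claim 1, the load on $J_p\subset T_r^1$ is at most $u$, so he pays at least $\ell/(puD)$.

His home $K_u$ carries the anchor and all light players $(r,0,u,p')$ with $\omega<p'<p$. After his move its load would be at least $p$. By (7), he would pay at most

$$\frac{\theta}{uBp}\le\frac1k\cdot\frac{\ell}{puD},$$

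a contradiction. So all these light players are at home, and each $K_u$ has load at least $\omega+(U\omega-\omega)$.

**Claim 3.** *Let $d\ge1$ be the number of players of weight $\omega$ on $F_r^1$. Every point of $F_r^1$ has load at most $(1+1/k)\,d\omega$.*

These $d$ players use the whole gate, and all its other users are light. Suppose that some $K_u\subset F_r^1$ carries $y>d\omega/k$ light players. Their indices $p$ are distinct positive integers, so one of them has $p\ge y$. The load on $K_u$ is $d\omega+y<(k+1)p$, so this player pays at least

$$\frac{\theta}{uB(k+1)p}\ge\frac{\ell}{k(k+1)UBp}.$$

On $J_p\subset T_r^0$, by Claim 1 and (7), he would pay at most

$$\frac{\ell}{pDv_N}\le\frac{2\ell}{k^4UBp}.$$

The ratio of these two bounds is $k^3/(2k+2)\ge k$, a contradiction.

**Claim 4.** *If $r<R$, then stage $r+1$ is aligned.*

We use the units of stage $r+1$. The players of weight $\omega$ on $F_r^1$ are the anchor and $d-1$ heavy players $(r+1,0,h)$.

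If $d\ge2$, one of these heavy players has $h\ge d$, because their indices are distinct and at least $2$. By Claim 3, he pays at least $k/((k+1)h)$. At home he would pay at most $1/(hA)\le1/((k+1)h)$, a contradiction. So all heavy players $(r+1,0,h)$ are at home, and they cover $[0,1)\subset T_{r+1}^0$.

Suppose that a heavy player $(r+1,1,h)$ is at home. The other users of a point of $I_h\subset T_{r+1}^1$ are middle players $(r+1,0,j)$ and at most $U$ light players. By (9), their total weight is at most $kv_1\le\omega$. So he pays at least

$$\frac1{2hA}\ge\frac1{2M(k+3)}.$$

On $F_r^0$, by Claim 2, he would pay at most $1/U=1/(k^3M)$. The ratio is $k^3/(2k+6)\ge k$, a contradiction. This proves Claim 4.

By induction, stage $R$ is aligned. We now return to absolute units. The only players of weight $\omega$ on $F_R^1$ are the anchor and the leader. By Claim 3 the load there is at most $3\omega$, so the leader pays at least $\theta^R/3$. By Claim 2, (8) and $U\ge6k$, option $1$ would cost him at most

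$$\frac{\theta^R}U+1\le\frac{\theta^R}{3k}.$$

This last contradiction shows that no $\alpha$-APNE exists.

For the final statement of the theorem, fix $\alpha<k$. Each of the finitely many profiles has a deviation with $c_i(P)>\alpha c_i(P')$. These strict inequalities survive if every constant cost $b_e$ is replaced by $\eta x+b_e+\eta$, for sufficiently small $\eta>0$. ∎

**Corollary 1.** *Consider games on directed networks with any one of the following classes of costs: constant, affine with positive coefficients, or having economies of scale. Let $\alpha^*(w)$ be the infimum of the factors $\alpha$ for which every such game with $w_{max}\le w$ has an $\alpha$-APNE. Then, as $w\to\infty$,*

$$\beta(w)-O(\ln\ln w)\le\alpha^*(w)\le\beta(w)+3.$$

*If the condition $w_{max}\le w$ is replaced by $W\le w$, the infimum is $(1+o(1))\ln w/\ln\ln w$.*

*Proof.* Both upper bounds follow from Theorem 1, since $w_{max}\le W$.

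Let $\beta=\beta(w)$, $f(x)=x\ln x+x$ and $k=\lfloor\beta-C\ln\beta\rfloor$. For large $w$ we have $f(\beta)=\ln w$ and $k\ge\beta/2$, so $f'\ge\ln\beta$ on $[k,\beta]$. Hence

$$f(k)+C\ln^2k\le f(\beta)=\ln w,$$

and Theorem 2 gives $\alpha^*(w)\ge k$.

For the last assertion, fix $0<\eta<1$ and take $k=\lfloor(1-\eta)\ln w/\ln\ln w\rfloor$. Then $k\ln k+Ck\le\ln w$ for large $w$, and Theorem 2 applies again. ∎

## 5 Compute the $(1+\epsilon)\alpha$-APNE

In this section $c_e(x)=a_ex+b_e$, $\beta=\beta(w_{max})$, $\alpha=\beta+3$ and $0<\epsilon\le1$. We run the dynamics of [5,6] with this value of $\alpha$.

**Algorithm 1 ($\epsilon$-approximate improvement dynamics).**

*Input:* a game $\Gamma$ and a profile $P$. *Output:* a $(1+\epsilon)\alpha$-APNE.

1. While some player $i$ has a path $P_i'$ with $(1+\epsilon)\alpha\,c_i(P_i',P_{-i})<c_i(P)$, choose such a pair and replace $P_i$ by $P_i'$.
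2. Return $P$.

An iteration can be carried out with at most $n$ shortest-path computations.

**Definition 4.** A random variable is *$\phi$-smooth* if it takes values in $[0,1]$ and has a density bounded by $\phi\ge1$.

**Theorem 3.** *Fix the network, the terminals and the weights, and let the coefficients $a_e,b_e$ be independent and $\phi$-smooth. For every starting profile and every rule for choosing the moves, the expected number of iterations of Algorithm 1 is*

$$O\big(\epsilon^{-1}\phi\,nm^2\beta^2\ln W\,\ln(\phi W)\big)=O\big(\epsilon^{-1}\phi\,nm^2\ln^3W\,\ln(\phi W)\big).$$

*Proof.* Split the cost of player $i$ as $c_i=c_i^a+c_i^b$, where

$$c_i^a(P)=w_i\sum_{e\in P_i}a_e\le mw_{max},\qquad c_i^b(P)=\sum_{e\in P_i}\frac{b_ew_i}{w_e}\le m.$$

The part $c_i^a$ depends only on $P_i$. For the constant costs $b_e$, the potential of Theorem 1 is $\sum_eb_e\psi(w_e)$.

We compress the linear part logarithmically. Put $Z=4\alpha m$, and let $f(x)=x$ for $x\le Z$ and $f(x)=Z+Z\ln(x/Z)$ for $x>Z$. Define

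$$\widehat\Phi(P)=\sum_{e\in E}b_e\psi(w_e)+\sum_{i\in\mathcal N}\mu_i\,f\big(c_i^a(P)\big).$$

Since $\psi(W)\le1+\beta\ln W$, $\mu_i\le\beta$ and $W\ge2$, we have

$$0\le\widehat\Phi\le m(1+\beta\ln W)+n\beta Z(1+\ln w_{max})=O(nm\beta^2\ln W).\tag{11}$$

Let $X=\min_e(a_e+b_e/W)$, so that $X\le2$. Consider a move $P\to P'$ of player $i$. His path $P_i$ contains an edge, so $c_i(P)\ge X$. Write $x=c_i^a(P)$ and $x'=c_i^a(P')$. By (1) for the costs $b_e$ and the concavity of $f$,

$$\frac{\widehat\Phi(P')-\widehat\Phi(P)}{\mu_i}\le\alpha c_i^b(P')-c_i^b(P)+f'(x)(x'-x).\tag{12}$$

If $x\le Z$, then $f'(x)=1$, and the right side of (12) is at most

$$\alpha c_i(P')-c_i(P)<-\frac\epsilon{1+\epsilon}\,c_i(P)\le-\frac{\epsilon X}2.$$

If $x>Z$, then $x'\le c_i(P')\le(x+m)/\alpha\le x/2$, because $\alpha\ge5$ and $x>m$. As $f'(x)=Z/x$, the right side of (12) is at most

$$\alpha m-Z/2=-\alpha m\le-\frac{\epsilon X}2.$$

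Since $\mu_i\ge1$, every iteration lowers $\widehat\Phi$ by at least $\epsilon X/2$. By (11), the number of iterations is $O(nm\beta^2\ln W/(\epsilon X))$. Lemma 3 in the appendix gives

$$\mathbb E\Big[\frac1X\Big]\le\sum_{e\in E}\mathbb E\Big[\frac1{a_e+b_e/W}\Big]\le m\phi\ln(2\mathrm e\phi W).$$

This proves the first bound. The second follows from $\beta=O(\ln W)$. ∎

## 6 Conclusion

For directed networks with constant or affine costs, and more generally with economies of scale, the best factor that can be guaranteed is $(1+o(1))\ln w_{max}/\ln\ln w_{max}$. Thus the lower bound of Chen and Roughgarden had the correct order, and the logarithmic upper bounds can all be improved. For affine costs with independent smooth coefficients, the dynamics come within $1+\epsilon$ of our guarantee in expected polynomially many iterations, even when the weights are exponentially large.

Our upper and lower bounds still differ by an additive $O(\log\log w_{max})$. We also give no worst-case polynomial-time algorithm, since Theorem 3 relies on the random coefficients.

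## References

1. E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM J. Comput.* 38(4), 2008.
2. I. Caragiannis, A. Fanelli. On approximate pure Nash equilibria in weighted congestion games with polynomial latencies. ICALP 2019; arXiv:1902.07173.
3. H.-L. Chen, T. Roughgarden. Network design with weighted players. *Theory Comput. Syst.* 45(2), 2009. Preliminary version in SPAA 2006.
4. G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças, C. Waldmann. Existence and complexity of approximate equilibria in weighted congestion games. arXiv:2002.07466.
5. H. Gan, X. Meng, C. Ren, Y. Shi. Approximate Nash equilibria algorithms for Shapley network design games. arXiv preprint, December 2023.
6. Y. Giannakopoulos. A smoothed FPTAS for equilibria in congestion games. arXiv:2306.10600.
7. Y. Giannakopoulos, D. Poças. A unifying approximate potential for weighted congestion games. *Theory Comput. Syst.*, 2023; arXiv:2005.10101.
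8. C. Hansknecht, M. Klimm, A. Skopalik. Approximate pure Nash equilibria in weighted congestion games. APPROX/RANDOM 2014.
9. K. Kollias, T. Roughgarden. Restoring pure equilibria to weighted congestion games. *ACM Trans. Econ. Comput.*, 2015.
10. D. Monderer, L. S. Shapley. Potential games. *Games Econ. Behav.* 14, 1996.
11. R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* 2, 1973.
12. G. Siialov, A. Suzdaltsev, I. Zhukov. Congestion games with resource-dependent weights and weight-scaled payoff functions. arXiv:2612.37137.
13. V. Syrgkanis. The complexity of equilibria in cost sharing games. WINE 2010.

## Appendix

**Lemma 2.** *For all sufficiently large $k$, the parameters of Section 4.1 satisfy (7)–(10).*

*Proof.* For (7), comparison with integrals gives $\ln(M/2)\le A\le\ln M$, and $k+2\le\ln M\le k+3$. Next, for $2\le u\le U$, the sum of $1/p$ over $(u-1)\omega<p\le u\omega$ lies between $1/u$ and $1/(u-1)$. Hence $B-1\le D\le B$, and $B\ge2$ completes (7).

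For (8), the inequality $\ln q\ge1/k$ gives $q^g\ge k^4$. Since $\gamma\le k^{-2}$, we have $\rho^g\le\mathrm e^{g/k^2}$, and so $\gamma\rho^g\le k^{-2}$. Since $g/k^2\to0$, we have $\gamma\ge2k^{-3}$ for large $k$. Finally, $\ell\ge k+1$ gives $\theta^R\ge(1+1/k)^R\ge6k$.

For (9), extend the formula for $v_i$ to all $i\ge1$. Then $\sum_{i\ge j}v_i=kv_j$, and the terms with $i>N$ add up to $(k-1)v_N\ge U$.

For (10), we have $\ln\rho=k^{-2}(1+O(\ln k/k))$, so $N=k^2\ln k+O(k\ln^2k)$. Also $\ln q=1/k+O(k^{-2})$ and $\ln U=k+O(\ln k)$. Therefore

$$\ln\omega=\ln U+N\ln q+O(\ln k)=k\ln k+k+O(\ln^2k).\qquad∎$$

**Lemma 3.** *If $a$ and $b$ are independent and $\phi$-smooth, and $W\ge1$, then*

$$\mathbb E\Big[\frac1{a+b/W}\Big]\le\phi\ln(2\mathrm e\phi W).$$

*Proof.* Conditional on $b$, the expectation is at most

$$\phi\int_0^1\frac{dt}{t+b/W}=\phi\ln(1+W/b)\le\phi\big(\ln(2W)+\ln(1/b)\big).$$

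Moreover,

$$\mathbb E[\ln(1/b)]=\int_0^\infty\Pr[b<\mathrm e^{-s}]\,ds\le\int_0^\infty\min\{1,\phi\,\mathrm e^{-s}\}\,ds=1+\ln\phi.$$

Combining the two inequalities proves the lemma. ∎
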